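# COMBINING THE POLYCHORIC AND CANONICAL CORRELATIONS: THE RANGE OF ASSOCIATION MEASURES FOR ORDINAL VECTORS

Claude

*Autonomous unpublished manuscript*

Huber, Scaillet and Victoria-Feser compare ordinal forecasts with ordinal outcomes through a latent correlation that resembles both the polychoric and the canonical correlation. We ask how far agreement with these two coefficients determines a measure of association. Among the measures that reproduce both and cannot increase under recoding, there is a smallest and a largest. They coincide when one variable is binary, but can differ on $3\times3$ tables. For a table with $k$ rows, we prove that their ratio is at most a constant times $\sqrt k$, provided that no row has probability below $\exp(-k/\log k)$ or that the association is weak enough. The order $\sqrt k$ is attained. In the logit factor model with $p$ items per block, bounded thresholds and loadings bounded away from zero and infinity, all the measures lie within $O(1/p)$ of the absolute latent correlation. Yet a relative change of at most $1/p$ in the cell probabilities can leave the smallest there and move the largest to $1-O(\log p/p)$.

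*Key words and phrases.* Latent variable, tetrachoric correlation, canonical correlation, Borell's inequality, noninteractive simulation.

**1. Introduction.** An investor who receives ordinal forecasts for several markets wants one number describing their association with the outcomes. Huber, Scaillet and Victoria-Feser (2009), hereafter HSV, attach a normal factor to each of the two vectors and report the correlation $\rho$ between the factors. They motivate it by analogy with the polychoric correlation of two ordinal variables and with the canonical correlation of two normal vectors. They also show that it equals neither.

This suggests a question. If a measure is required to reproduce both coefficients exactly, how much freedom is left in its value on other tables?

Familiar measures meet only part of the requirement. The maximal correlation [see Rényi (1959)] extends the canonical correlation, but on a $2\times2$ table it gives the absolute phi coefficient instead of the tetrachoric correlation. The divergence measures of Urasaki (2026) approximate the polychoric correlation. Moss and Grønneberg (2023) study a different ambiguity, in which the thresholding mechanism is kept and joint normality is dropped.

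Our question leads to noninteractive simulation, which asks what tables can be produced by separately processing two correlated normal vectors. The inequality of Borell (1985) settles this for $2\times2$ tables. For larger tables there are necessary conditions [Kamath and Anantharam (2016)] and approximation algorithms [De, Mossel and Neeman (2018), Ghazi, Kamath and Raghavendra (2018); see Wang (2026) for finite sources]. Heilman and Tarter (2022) show that $k^2-1$ normal coordinates suffice for $k\times k$ tables. These algorithms and bounds control the number of coordinates at a given correlation.

We instead bound the correlation needed, in terms of quantities read from the table. Our main result is a converse to Borell's inequality that loses a factor of order $\sqrt k$, under a mild condition on rare rows. We show that this loss is unavoidable. To our knowledge, neither bound was known.

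Section 2 defines the measures and identifies the two extreme ones. Section 3 compares them, and Section 4 returns to the HSV model. All proofs are in the supplementary material that follows the text.

**2. Calibrated measures of association.** Let $m(X,Y)\in[0,1]$ depend only on the joint law of two random vectors. We call $m$ *calibrated* if it has three properties.

* **(C1)** It does not increase when $X$ and $Y$ are recoded separately, possibly with independent randomization.
* **(C2)** For jointly normal vectors, it is the first canonical correlation.
* **(C3)** For two nonconstant ordinal variables obtained by thresholding a bivariate normal pair with correlation $r\in[-1,1]$, it is $|r|$.

Property (C1) says, for instance, that merging categories or discarding a market cannot create association.

Let $J_r(a,b)$ be the normal copula with correlation $r$. The tetrachoric correlation of two events $A,B$ with probabilities $a,b\in(0,1)$ is the unique $r\in[-1,1]$ such that $P(A\cap B)=J_r(a,b)$. Let $\tau(X,Y)$ be its supremum over events $A$ determined by $X$ and $B$ determined by $Y$. Complementing $B$ changes the sign, so $\tau$ is the least $r\in[0,1]$ for which

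$$P(A\cap B)\le J_r(P(A),P(B))\quad\text{for all such }A,B.\tag{1}$$

Call $(U,V)$ *$r$-correlated* if $U,V$ are jointly normal standard vectors of the same finite dimension, with cross-covariance $r$ times the identity. An *$r$-representation* of $(X,Y)$ is a Markov chain $X-U-V-Y$ with $(U,V)$ $r$-correlated. Let $\sigma(X,Y)$ be the infimum of the $r\in[0,1]$ for which one exists; $r=1$ is always possible. Thus $\sigma$ is the least latent correlation that explains the table when the response functions and the number of factors are unrestricted.

PROPOSITION 1. *Both $\tau$ and $\sigma$ are calibrated, and every calibrated measure satisfies $\tau\le m\le\sigma$. For independent pairs $(X_1,Y_1)$ and $(X_2,Y_2)$, both $m=\tau$ and $m=\sigma$ satisfy*

$$m((X_1,X_2),(Y_1,Y_2))=\max\{m(X_1,Y_1),m(X_2,Y_2)\}.\tag{2}$$

Convex combinations of calibrated measures are calibrated, so the possible values on a table fill the interval $[\tau,\sigma]$. Imposing (2), a further property of the canonical correlation, would remove neither endpoint.

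PROPOSITION 2 (Binary case). *If $X$ takes two values, then $\tau(X,Y)=\sigma(X,Y)$ for every $Y$.*

These two statements follow quickly from the theorems of Borell (1985) and Blackwell (1953). The difficulty begins with three categories.

**3. Relationship between the two extreme measures.** Let $X$ take $k\ge2$ values, with positive probabilities $\mu_x$, and let $Y$ take finitely many values. For an ordinal vector, $k$ is the number of response patterns. Put

$$\Lambda=\{\log k\cdot\log(1/\mu_{\min})\}^{1/2}.$$

PROPOSITION 3 (Comparison). *There is an absolute constant $C_0$ such that*

$$\sigma\le C_0\sqrt k\,\tau\qquad\text{whenever }C_0\Lambda\tau\le1.\tag{3}$$

*Consequently, every table satisfies $\sigma\le C_0\max(\sqrt k,\Lambda)\,\tau$. In particular, $\sigma\le C_0\sqrt k\,\tau$ whenever $\mu_{\min}\ge\exp(-k/\log k)$.*

The bound does not depend on the number of columns or on their probabilities. The proof constructs a representation with $k-1$ factors per block that reproduces every cell exactly.

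A table with ordered categories is *totally positive of order two* (TP$_2$) if all its $2\times2$ minors are nonnegative. This is a strong form of monotone association.

PROPOSITION 4 (Sharpness). *Let $k\ge3$, and let $n\ge k/2$ be the largest power of two not exceeding $k-1$. For every $\gamma<\sqrt n$, there are $k\times k$ tables with fixed margins and arbitrarily small $\tau>0$ such that $\sigma\ge\gamma\tau$. If $\gamma<\sqrt n/3$, the tables can be chosen TP$_2$. Alternatively, if $\gamma=c\sqrt k$ for a small absolute constant $c$, all marginal probabilities can be chosen at least $k^{-2}$.*

For weak association, the worst ratio between two calibrated measures therefore has order exactly $\sqrt k$, even among TP$_2$ tables. On $3\times3$ tables, ratios arbitrarily close to $\sqrt2$ already occur. We do not determine the best constant in (3), nor whether the condition involving $\Lambda$ can be removed.

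**4. The latent factor model.** In the HSV model, $X$ and $Y$ each consist of $p$ items with categories $1,\dots,q$, where $q\ge2$. The items are independent given two standard normal factors $F_X,F_Y$, which are jointly normal with correlation $\rho$. With $\Psi$ the logistic distribution function,

$$P(X^{(l)}\le s\mid F_X,F_Y)=\Psi(\alpha_X^{(l,s)}+\beta_X^{(l)}F_X),\qquad s<q,\tag{4}$$

and similarly for $Y$. The thresholds are strictly increasing in $s$.

PROPOSITION 5. *Let $P$ be the law of $(X,Y)$ under (4). Suppose that $|\rho|<1$, and that all thresholds and loadings satisfy $|\alpha|\le K$ and $1/K\le|\beta|\le K$. There is a constant $C$, depending only on $K,q,\rho$, with the following properties.*

(a) *Every calibrated measure satisfies $|\rho|-C/p\le m(P)\le|\rho|$.*

(b) *For every $\eta\in(0,1/2]$, there is a table $\widetilde P$ with the same laws of $X$ and of $Y$, and with $|\widetilde P/P-1|\le\eta$ in every cell, such that*

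$$|\tau(\widetilde P)-\tau(P)|\le2\pi\eta,\qquad \sigma(\widetilde P)\ge1-C\,\frac{\log(p/\eta)}p.$$

Part (a) justifies the HSV coefficient. Under their model, its absolute value is the common limit of all calibrated measures as the number of markets grows.

Part (b) shows how much this agreement relies on the model. Take $\eta=e^{-\sqrt p}$. The chi-square divergence of $\widetilde P$ from $P$ is at most $\eta^2$, so samples of size $o(e^{2\sqrt p})$ cannot distinguish them. Nevertheless, the calibrated values of $\widetilde P$ asymptotically fill $[|\rho|,1]$. For $\rho=0$ we get $\tau\to0$ and $\sigma\to1$, so Borell's inequality has no converse that is uniform in the size of the table.

## SUPPLEMENTARY MATERIAL

Write $\varphi,\Phi$ for the standard normal density and distribution function, and put $I(a)=\varphi(\Phi^{-1}(a))$. We use three classical facts.

* *Borell (1985).* An $r$-correlated pair with $r\ge0$ satisfies (1), in every dimension.
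* *Nelson (1973).* For such a pair, $Ef(U)g(V)\le\|f(U)\|_{1+s}\|g(V)\|_{1+t}$ whenever $s,t\ge0$ and $st\ge r^2$.
* *Plackett's identity.* The derivative $\partial_rJ_r(a,b)$ is the standard bivariate normal density with correlation $r$, evaluated at $(\Phi^{-1}(a),\Phi^{-1}(b))$.

**Supplement A: Proofs of Propositions 1 and 2.**

*Proof of Proposition 1.* Every $2\times2$ table with positive margins is a thresholded normal pair. Hence (C1) and (C3) give $m\ge\tau$. Likewise (C1) and (C2) give $m\le\sigma$.

Property (C1) is immediate for $\sigma$. For $r\ge0$, $J_r$ is concave in each argument separately. So, for $f,g$ with values in $[0,1]$,

$$Ef(X)g(Y)\le\int_0^1\!\!\int_0^1J_\tau(P(f>s),P(g>t))\,ds\,dt\le J_\tau(Ef,Eg).\tag{5}$$

This proves (C1) for $\tau$. Borell's inequality then gives $\tau\le\sigma$.

For normal vectors with first canonical correlation $r$, the signs of the first canonical variates show that $\tau\ge r$. Adding independent noise to an $r$-correlated pair produces any smaller canonical correlations, so $\sigma\le r$. In the setting of (C3), any pair of nontrivial cuts gives $\tau\ge|r|$, and the underlying normal pair gives $\sigma\le|r|$. Both measures are thus calibrated.

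In (2), the inequality $\ge$ follows from (C1). For $\sigma$, the reverse inequality follows by concatenating representations. For $\tau$, we use the functional $EJ_r(f,g)$ of Mossel and Neeman (2015). Let $r$ be the right side of (2). For events $A,B$ determined by $(X_1,X_2)$ and $(Y_1,Y_2)$, put $f=P(A\mid X_1)$ and $g=P(B\mid Y_1)$. Define $\bar f(u)=P(f\ge\Phi(u))$, and $\bar g$ similarly. Take an independent $r$-correlated pair in dimension two. Applying (1) first given $(X_1,Y_1)$ and then given $(U_1,V_1)$ yields

$$P(A\cap B)\le EJ_r(f,g)=P\{f\ge\Phi(U_1),\,g\ge\Phi(V_1)\}\le P\{\Phi(U_2)\le\bar f(U_1),\,\Phi(V_2)\le\bar g(V_1)\}.$$

The last two events have probabilities $P(A)$ and $P(B)$, so Borell's inequality completes the proof. ∎

*Proof of Proposition 2.* Let $a=P(X=1)$ and $Z=P(X=1\mid Y)$. For a scalar $\tau$-correlated pair, put $Z'=P(\Phi(U)\le a\mid V)$. The integral of the upper fraction $b$ of the quantiles of $Z'$ is $J_\tau(a,b)$. By (5), the corresponding integral for $Z$ is no larger. The means agree, so $Z$ is below $Z'$ in convex order.

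By Strassen (1965), there is then a coupling with $E(Z'\mid Z)=Z$. Generate $Z$ from $V$ through this coupling, and generate $Y$ from its conditional law given $Z$. Then $P(\Phi(U)\le a\mid Y)=Z$, so we have a $\tau$-representation. ∎

**Supplement B: Proof of Proposition 3.** Here $C$ denotes absolute constants that may change from line to line. We first fix a rule producing $X$ from $U$. We then realize each column of the table by a bounded function of $V$, and finally combine these functions into a rule producing $Y$.

Order the rows so that $\mu_1\ge\dots\ge\mu_k$. For $x=2,\dots,k$, put

$$h_x=\frac{\mu_x}{\mu_1+\dots+\mu_x}\le\frac1x,\qquad z_x=-\Phi^{-1}(h_x)\ge0.$$

Let $(U,V)$ be $r$-correlated, with coordinates indexed by $2,\dots,k$. Let $X$ be the largest $x$ with $U_x\ge z_x$, or $1$ if there is none. Then $P(X=x\mid X\le x)=h_x$, so $X$ has law $\mu$.

A *likelihood vector* is a positive vector $L$ with $\sum_x\mu_xL_x=1$. Let $L_{<x}$ be the $\mu$-weighted average of $L_1,\dots,L_{x-1}$. Set

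$$\delta_x=\log(L_x/L_{<x}),\qquad D=\max_x|\log L_x|,\qquad \lambda(z)=\log\{\Phi(z)/\Phi(-z)\}.$$

Define $u=(u_x)$ by $\lambda(u_x-z_x)=\lambda(-z_x)+\delta_x$. Under the law $(\mu_iL_i)$, the conditional probability of $x$ given $\{1,\dots,x\}$ is then $\Phi(u_x-z_x)$.

We have $\lambda'(z)\ge\varphi(z)/\Phi(-|z|)\ge(1+|z|)/3$. Also, the average of $|z|$ over an interval is at least a fixed fraction of its maximum there. Hence, for an absolute $c_1>0$, all $z\ge0$, all real $v$ and $j=1,2$,

$$|\lambda(jv-z)-\lambda((j-1)v-z)|\ge c_1|v|(1+z+|v|).\tag{6}$$

In particular,

$$c_1|u_x|(1+z_x+|u_x|)\le|\delta_x|\le2D.\tag{7}$$

LEMMA 1. *There are absolute constants $r_0\in(0,1)$ and $C_1$ such that, for $0<r\le r_0$ and every likelihood vector $L$, some function $G$ satisfies*

$$E[G(V)\mid X=x]=L_x\ \text{ for all }x,\qquad 0\le G\le\exp\{C_1(1+\|u\|^2/r^2+D)\}.$$

*Proof.* Put $t=\{C_1(1+\|u\|^2/r^2+D)\}^{1/2}$, with $C_1\ge64$ to be chosen. The box $|\theta_x|\le8|u_x|/(rt)$ lies in the Euclidean unit ball. For $\theta$ in this box, let

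$$G_\theta(v)=\exp\{-(\theta'v-t)^2/2\}.$$

Weighting by $G_\theta(V)$ gives $U$ a law $Q_\theta$. Its density relative to the standard normal law is proportional to

$$\exp\{-\kappa(r\theta'U-t)^2/2\},\qquad \kappa=\{1+(1-r^2)\|\theta\|^2\}^{-1}\in[1/2,1].$$

Let $\ell_x(\theta)$ be the logit of $Q_\theta(X=x\mid X\le x)$. We seek $\theta$ such that $\ell_x(\theta)=\lambda(u_x-z_x)$ for all $x$. If $u_x=0$, then $\theta_x=0$ and this equation holds automatically.

Otherwise, consider a face $\theta_x=\pm8|u_x|/(rt)$. Put $\epsilon=r\theta_x$ and $S=\sum_{i\ne x}\theta_iU_i$. Let $E_0$ denote expectation under the standard normal law conditioned on $U_i<z_i$ for all $i>x$. Under $Q_\theta$, given $X\le x$, the density of $U_x$ is proportional to $\varphi(s)e^{g(s)}$, where

$$g(s)=\log E_0\exp\{-\kappa(\epsilon s+rS-t)^2/2\}.$$

Marginals of log-concave functions are log-concave, so $g''\le0$. Direct differentiation gives $g''\ge-\epsilon^2$ and

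$$b:=g'(z_x)=\kappa\epsilon\,(t-\epsilon z_x-rE_*S),$$

where $E_*$ is $E_0$ reweighted by the integrand defining $g(z_x)$.

We now bound $b$. By (7), $|\epsilon|z_x\le t/4$ if $C_1$ is large. Since $h_i\le1/i$,

$$|E_0S|\le2\Big\{\sum_{i\ge2}I(1/i)^2\Big\}^{1/2}\le C.$$

A unit-variance normal variable restricted to a half-line has variance at most one, whatever its mean. Hence $E_0e^{a(S-E_0S)}\le e^{a^2/2}$ for all $a$. The weight defining $E_*$ is at most one, and by Jensen's inequality its mean is at least $e^{-Ct^2}$. Therefore $E_*e^{\pm t(S-E_0S)}\le e^{Ct^2}$, which gives $|E_*S|\le Ct$, with $C$ independent of $C_1$. Choose $r_0$ so that $r|E_*S|\le t/4$. Then $b$ has the sign of $\theta_x$, and

$$2|u_x|\le|b|\le12|u_x|.$$

The difference between $g$ and its tangent at $z_x$ lies between $-\epsilon^2(s-z_x)^2/2$ and $0$. An $N(d,1)$ variable conditioned on either sign has second moment at most $2(1+d^2)$. Applying Jensen's inequality on each side of $z_x$, we obtain

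$$|\ell_x(\theta)-\lambda(b-z_x)|\le\epsilon^2\{1+(b-z_x)^2\}\le\frac{C}{t^2}\{|u_x|(1+z_x+|u_x|)\}^2.$$

By (7), this is at most $c_1|u_x|(1+z_x+|u_x|)$ if $C_1$ is large. Now apply (6) with $j=2$ and $v=\pm|u_x|$. It shows that $\ell_x(\theta)-\lambda(u_x-z_x)$ is nonnegative on the upper face and nonpositive on the lower face.

By the Poincaré–Miranda theorem, continuous functions with these signs on opposite faces of a box have a common zero. At that zero, $Q_\theta(X=x)=\mu_xL_x$ for all $x$. Take $G=G_\theta/EG_\theta(V)$. Jensen's inequality gives $EG_\theta(V)\ge e^{-(1+t^2)/2}\ge e^{-t^2}$, as required. ∎

The next lemma concerns the given table.

LEMMA 2. *Let $A$ be a set of rows of probability $a>0$. Put $R=\{\log(e/a)\}^{1/2}$ and $L_A(y)=P(X\in A\mid Y=y)/a$. If $0<\tau\le1/2$ and $\tau R\le1$, there is a function $\zeta(y)\ge1$ such that*

$$|\log L_A|\le8(\tau R\zeta+\tau^2\zeta^2),\qquad Ee^{\zeta(Y)^2/2}\le C.$$

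*Proof.* Let $B$ be a set of columns of probability $b>0$, and put $S=\{\log(e/b)\}^{1/2}$. Applying (1) to $B$ and to its complement gives

$$J_{-\tau}(a,b)\le ab\,E[L_A(Y)\mid Y\in B]\le J_\tau(a,b).$$

Nelson's inequality with $s=\tau S/R$ and $t=\tau R/S$ gives $\log\{J_\tau/(ab)\}\le2\tau RS$.

For the lower bound, $J_{-\tau}/(ab)$ is the mean of the bivariate normal density ratio at two independent standard normal variables, conditioned on half-lines of probabilities $a$ and $b$. Their second moments are at most $4R^2$ and $4S^2$. By Jensen's inequality,

$$\log\frac{J_{-\tau}}{ab}\ge-\frac{8\tau RS+4\tau^2(R^2+S^2)}{2(1-\tau^2)}\ge-8(\tau RS+\tau^2S^2).$$

Let $\zeta(y)$ be the least number at least one that satisfies the asserted inequality. Take for $B$ the part of $\{\zeta>s\}$ on which $\log L_A$ has a given sign, with $s\ge1$. The bounds above force $S>s$. Hence $P(\zeta>s)\le2e^{1-s^2}$. ∎

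*Completion of the proof.* The case $\tau=0$ is independence. Otherwise, let $M$ be a large absolute constant, and suppose that

$$r:=M\sqrt k\,\tau\le r_0,\qquad \Lambda\tau\le1/M.$$

We construct an $r$-representation. Since $\sigma\le1$ always, this proves all the assertions with $C_0=M/r_0$.

For each column $y$, of probability $\nu_y>0$, consider the likelihood vector $L_x(y)=P(X=x\mid Y=y)/\mu_x$. Put $R_x^2=\log(e/\mu_x)$. Since $R_x^2\log k\le3\Lambda^2$, Lemma 2 applies to $\{x\}$ and to $\{1,\dots,x-1\}$ when $M$ is large. Let $\zeta_x$ be the larger of the two resulting functions. Then

$$|\delta_x|\le16(\tau R_x\zeta_x+\tau^2\zeta_x^2).\tag{8}$$

With (7), this implies $|u_x|\le C\tau\zeta_x\{1+R_x/(1+z_x)\}$. Moreover, $\mu_1+\dots+\mu_x\ge x/k$ and $h_x\ge\varphi(z_x+1)$, so $R_x^2\le C(1+z_x)^2+\log(k/x)$. Thus

$$u_x^2\le C\tau^2\zeta_x^2\{1+\log(k/x)\}.$$

Define

$$\Omega(y)=1+\sum_{x\ge2}\frac{1+\log(k/x)}{2k}\,\zeta_x(y)^2+\frac{\max_x\zeta_x(y)^2}{2\log k}.$$

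The weights in the sum total at most one, and $E\exp(\max_x\zeta_x^2/2)\le Ck$. The Jensen and Cauchy–Schwarz inequalities give the first bound below, and the preceding estimates give the other two:

$$Ee^{\Omega(Y)/4}\le C,\qquad \|u\|^2/r^2\le C\Omega/M^2,\qquad D\le C\Omega/M.\tag{9}$$

Fix $N=2e^{3C_1}$. We distinguish two kinds of column.

Suppose first that $\Omega(y)\le\sqrt M$. For large $M$, the likelihood vector $L'=1+N(L(y)-1)$ has entries in $[1/2,3/2]$ and satisfies $|\delta'_x|\le3N|\delta_x|$. The argument following (8) gives $\|u'\|^2/r^2\le CN^2\Omega/M^2\le1$. Apply Lemma 1 to $L'$, divide the resulting function by $N$, and call it $G_y$. Then $G_y\le1/2$. Put $a_y=1-1/N$.

If $\Omega(y)>\sqrt M$, apply Lemma 1 to $L(y)$ itself to obtain $G_y$, and put $a_y=0$. By (9), for large $M$,

$$\sum_{y:\,\Omega(y)>\sqrt M}\nu_y\sup G_y\le e^{C_1}E\big[e^{C\Omega/M};\,\Omega>\sqrt M\big]\le\tfrac12.$$

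In both cases $E[G_y(V)\mid X=x]=L_x(y)-a_y$. The function $\bar G=\sum_y\nu_yG_y$ is at most one everywhere. Also $\bar a=\sum_y\nu_ya_y>0$ for large $M$, by (9). Given $V=v$, choose $y$ with probability

$$\nu_yG_y(v)+\frac{\nu_ya_y}{\bar a}\{1-\bar G(v)\}.$$

These numbers are nonnegative and sum to one. Since $\sum_y\nu_yL_x(y)=1$, we have $E[1-\bar G(V)\mid X=x]=\bar a$ for every $x$. The conditional probability of $y$ given $X=x$ is therefore $\nu_yL_x(y)$, as in the given table. ∎

**Supplement C: Proof of Proposition 4.** Splitting a category at random into adjacent categories preserves $\tau$, $\sigma$ and the TP$_2$ property. It suffices to use categories $0,\dots,n$ and then split category $0$ equally.

Take both margins equal to $\mu$, with $\mu_0\ge1/2$. For an $n\times n$ matrix $W$ with entries in $[-1,1]$, put

$$\Delta_{xy}=I(\mu_x)I(\mu_y)W_{xy},\qquad x,y\ge1.$$

Complete row and column $0$ so that all row and column sums of $\Delta$ vanish. Let $P^\epsilon_{xy}=\mu_x\mu_y+\epsilon\Delta_{xy}$, with $\epsilon\downarrow0$.

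Every dichotomy has one side contained in $\{1,\dots,n\}$, and $J_r(a,b)=ab+rI(a)I(b)+O(r^2)$. Hence

$$\tau(P^\epsilon)\le\epsilon\{\Gamma^2+o(1)\},\qquad \Gamma=\max_{\emptyset\ne A\subset\{1,\dots,n\}}\frac{\sum_{x\in A}I(\mu_x)}{I(\sum_{x\in A}\mu_x)}.\tag{10}$$

In any $r$-representation, put $a_x=E[U;X=x]/I(\mu_x)$ and $b_y=E[V;Y=y]/I(\mu_y)$. These vectors have norm at most one, because a half-line maximizes a normal first moment among events of given probability. The Hermite expansion gives $\epsilon W_{xy}=r\,a_x'b_y+O(r^2)$, where the constant depends only on $\mu$.

Let $H$ be the Sylvester–Hadamard matrix of order $n$. Its entries are $\pm1$, their sum is $n$, and its operator norm is $\sqrt n$. Thus $\sum H_{xy}a_x'b_y\le n^{3/2}$. For $n=2$, this is the vector inequality behind the bound of Tsirelson (1980). It follows that

$$\liminf_{\epsilon\downarrow0}\sigma(P^\epsilon)/\epsilon\ge n^{-3/2}\sum_{x,y\ge1}H_{xy}W_{xy}.\tag{11}$$

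For $W=H$, the right side is $\sqrt n$. Choosing $\mu_1,\dots,\mu_n$ successively small enough makes $\Gamma$ arbitrarily close to one, which proves the first assertion. If instead $\mu_x=k^{-2}$ for $x\ge1$, then $\Gamma$ is bounded by an absolute constant, since $I(a)/a$ has order $\{\log(1/a)\}^{1/2}$ on $(0,1/2]$. This proves the last assertion.

For the TP$_2$ assertion, take $W_{xy}=(2+H_{xy})/3$, so that the right side of (11) exceeds $\sqrt n/3$. Put $w_x=I(\mu_x)/\mu_x$ for $x\ge1$ and $w_0=\sum_{x\ge1}I(\mu_x)/\mu_0$. The successive choice of margins can also ensure that $w_{x+1}\ge10w_x$ for $0\le x<n$.

The ratios $d_{xy}=\Delta_{xy}/(\mu_x\mu_y)$ satisfy $|d_{xy}|\le w_xw_y$ everywhere, and $d_{xy}\ge w_xw_y/3$ for $x,y\ge1$. Therefore

$$d_{x+1,y+1}-d_{x+1,y}-d_{x,y+1}+d_{xy}\ge w_{x+1}w_{y+1}\Big(\frac13-\frac{21}{100}\Big)>0.$$

For small $\epsilon$, all cells and all adjacent $2\times2$ minors of $P^\epsilon$ are positive. Hence $P^\epsilon$ is TP$_2$. ∎

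**Supplement D: Proof of Proposition 5.** Constants now depend on $K,q,\rho$. By enlarging $C$, we may assume that $p$ is large. Reversing the categories of an item if necessary, we may take all loadings positive.

*Part* (a). The model is a $|\rho|$-representation, after a change of sign if needed, so $\sigma\le|\rho|$.

Let $A$ be the event that the number of items of $X$ equal to $1$ exceeds its conditional mean at $F_X=0$. Define $B$ in the same way for $Y$. By Hoeffding's inequality, $f(u)=P(A\mid F_X=u)$ satisfies

$$|f(u)-\mathbf 1\{u>0\}|\le e^{-cp\min(u^2,1)}.$$

Choose $z$ with $P(F_X>z)=P(A)$. Then $z=O(p^{-1/2})$. The difference $d(u)=f(u)-\mathbf 1\{u>z\}$ satisfies $Ed(F_X)=0$ and $E|F_Xd(F_X)|=O(1/p)$.

For any $g$ with values in $[0,1]$, the function $E[g(F_Y)\mid F_X=u]$ is Lipschitz in $u$, with constant at most $(1-\rho^2)^{-1/2}$. Replacing $f$ by $\mathbf 1\{u>z\}$ therefore changes $Ef(F_X)g(F_Y)$ by $O(1/p)$. Making the same replacement for $Y$ gives

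$$P(A\cap B)=J_\rho(P(A),P(B))+O(1/p).$$

Both margins tend to $1/2$. By Plackett's identity, the tetrachoric correlation of $A$ and $B$ is $\rho+O(1/p)$. Hence $\tau\ge|\rho|-C/p$, and Proposition 1 gives (a).

*Part* (b): *the perturbation.* Put $a_0=\Psi(-2K)$. Let $X',Y'$ consist of the last $p-1$ items. Call a value of $X'$ or $Y'$ *mixed* if each of the categories $1$ and $q$ occurs at least $a_0p/2$ times.

When the factor is nonpositive, category $1$ has conditional probability at most $\Psi(K)$. When it is nonnegative, the same holds for category $q$. Each mixed pattern thus has probability at most $e^{-cp}$.

When the factor lies in $[-1,1]$, both categories have conditional probability at least $a_0$. The pattern is then mixed with probability tending to one. Consequently the numbers

$$w_{ij}=a_0^2\,P(|F_X|\le1,\ |F_Y|\le1,\ X'=i,\ Y'=j),\qquad i,j\text{ mixed},$$

have a sum bounded below by a positive constant.

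Let $\chi(1)=1$, $\chi(q)=-1$ and $\chi=0$ otherwise. For signs $e_{ij}$ chosen below, put

$$T(x,y)=e_{ij}\chi(x^{(1)})\chi(y^{(1)}),\qquad \widetilde P(x,y)=P(x,y)+\eta w_{ij}T(x,y)$$

when $x'=i$ and $y'=j$ are mixed. Elsewhere put $T=0$ and $\widetilde P=P$. The margins are unchanged because $\chi$ sums to zero. Every modified cell has $P(x,y)\ge w_{ij}$, so $|\widetilde P/P-1|\le\eta$. Finally,

$$E_{\widetilde P}T-E_PT=4\eta\sum w_{ij}\ge c\eta.\tag{12}$$

*The effect on $\tau$.* Consider the four quadrants with a given corner under a standard bivariate normal law. On one of them, the linear term in the expansion of the log density about the corner is nonpositive. Integrating the quadratic term shows that this quadrant has mass at most $\pi$ times the density at the corner. By Plackett's identity, $\partial_rJ_r$ is at least $1/\pi$ times the smallest cell of the corresponding $2\times2$ table.

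Fix dichotomies of $X$ and $Y$, and let $v>0$ be their smallest cell under $P$. Along the segment from $P$ to $\widetilde P$, all four cells change by the same absolute amount, which is at most $\eta v$. They remain at least $(1-\eta)v$. The tetrachoric correlation therefore changes by at most $\pi\eta/(1-\eta)\le2\pi\eta$.

*The effect on $\sigma$.* We choose the signs by the probabilistic argument for two-source extractors [Chor and Goldreich (1988)]. Let $s=\lceil p^2/\eta^2\rceil$. For vectors indexed by mixed patterns, consider the polytope

$$\mathcal K=\{a:\|a\|_1\le1,\ \|a\|_\infty\le1/s\}.$$

Its vertices have at most $s$ nonzero entries, each equal to $\pm1/s$. There are at most $(2q^p+1)^s$ of them. For independent random signs and two vertices $a,b$, Hoeffding's inequality gives $P(|\sum e_{ij}a_ib_j|>z)\le2e^{-z^2s^2/2}$. By a union bound and bilinearity, we can fix signs such that

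$$\Big|\sum e_{ij}a_ib_j\Big|\le C\sqrt{p/s}\le C\eta/\sqrt p\qquad\text{for all }a,b\in\mathcal K.$$

The entries of a vector $a$ exceeding $1/s$ in absolute value have total absolute mass at most $s\|a\|_2^2$. Thus, whenever $\|a\|_1,\|b\|_1\le1$,

$$\Big|\sum e_{ij}a_ib_j\Big|\le C\eta/\sqrt p+s(\|a\|_2^2+\|b\|_2^2).\tag{13}$$

Now take any table with the margins of $P$ and with an $r$-representation. Write $U=\sqrt r\,Z+\sqrt{1-r}\,Z_1$ and $V=\sqrt r\,Z+\sqrt{1-r}\,Z_2$, with independent standard normal vectors. Given $Z$, the vectors $X$ and $Y$ are independent. For mixed $i$, put

$$a_i=E[\chi(X^{(1)})\mathbf 1\{X'=i\}\mid Z],$$

and define $b_j$ similarly. Both vectors have $\ell_1$ norm at most one, and $ET=E\sum e_{ij}a_ib_j$. Nelson's inequality gives $Ea_i^2\le P(X'=i)^{2/(1+r)}$. Summing over mixed patterns yields $E\|a\|_2^2\le e^{-cp(1-r)/2}$, and likewise for $b$. By (13),

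$$|ET|\le C\eta/\sqrt p+2s\,e^{-cp(1-r)/2}.$$

This bound increases continuously with $r$. It therefore holds for both $P$ and $\widetilde P$ at $r=\max\{|\rho|,\sigma(\widetilde P)\}$. Comparison with (12) gives, for large $p$,

$$1-\max\{|\rho|,\sigma(\widetilde P)\}\le C\log(p/\eta)/p.$$

The left side is at least $(1-|\rho|)\{1-\sigma(\widetilde P)\}$, which proves (b). ∎
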